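# Shuffled Decks: One Near-Optimal Hindsight Model for All Policies and Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic environment can be described by many partially observable models that no agent can tell apart. Each yields an unbiased posterior value function baseline, but they differ in how much of the luck in the return they explain. We determine how much a single model can explain. For every finite MDP with $K$ state-action pairs and horizon $T$, we construct one model that leaves only $O(\min\{K,T\})$ of the variance due to luck. The bound holds simultaneously for all bounded rewards, all stationary policies with a given mixing time, and all timesteps, and we prove a matching lower bound. Thus a model chosen before the task is known competes with every model tailored to the task, up to an additive term that does not grow with the horizon. In a two-action example where our model leaves $\Theta(1)$, structural causal models with independent noise leave $\Theta(T)$, and any model whose hidden state can be recovered in hindsight leaves $\Omega(\log T)$. Finally, we show that the same model is optimal to leading order for the complete policy gradient estimator.

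## 1. Introduction

The return of a reinforcement learning (RL) agent depends on its own choices and on luck. Policy gradient methods learn from the first and are distracted by the second. Nota et al. (2021) proposed removing luck by hindsight: after an episode, the agent infers the hidden state it was in and uses the expected value of that state as a baseline. They also showed that the hidden state need not be real. Any model with the correct observable behavior gives an unbiased baseline. They asked whether such models are equally good, showed by example that they are not, and suggested preferring models with little stochasticity. The best model, and the amount of luck it can remove, were left undetermined.

For example, suppose that every day for a year you choose at random between walking, which takes a fixed time, and a bus, which is randomly early or late. Afterward, you compare your year with that of an imagined self who made other choices. If each *day's* bus was fated, your imagined self rode on different days and shared only half of your luck. If your *$i$th ride* was fated, the two of you differ only in the last few rides. There is a third story: the year's rides were placed in a bag in advance and drawn blindly. No experiment distinguishes these stories, yet the third, suitably arranged, gives by far the best baseline.

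We turn the third story into the *shuffled deck model*, which is defined for any finite MDP and makes no reference to the policy or the reward. We prove that the luck it fails to remove is bounded independently of the horizon, with optimal dependence on the number of state-action pairs. We then show that both the choice of model and the posterior averaging are necessary, and we extend the guarantee to the full gradient estimator.

## 2. Background and Notation

We consider an MDP with finite state and action sets, $K:=|\mathcal S||\mathcal A|$, and timesteps $0,\dots,T-1$, where $T\ge2$. Write $X_t:=(S_t,A_t)$. After acting, the agent observes an *outcome* $Y_t\sim P_{X_t}$ from a finite set. An outcome $y$ determines the next state $y^+$, and the reward is $R_t=r(X_t,Y_t)\in[-1,1]$. The partial history is $H_t:=(S_0,A_0,Y_0,\dots,Y_{t-1})$, the history is $H:=H_T$, and the return is $G_t:=\sum_{k\ge t}R_k$.

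Policies are stationary. A policy $\pi$ is *$\tau$-mixing* if, from every starting state, the law of the state after $\tau$ steps is within total variation distance $1/4$ of a stationary distribution $d$. For a random vector, $\mathrm{Var}$ is the trace of the covariance and $\mathrm{sd}:=\sqrt{\mathrm{Var}}$. We write $\|\cdot\|_p$ for the $L^p$ norm.

### 2.1. Hindsight Models

A *hindsight model* is a POMDP with the same initial law for $S_0$ in which $Y_t$ has law $P_{X_t}$ given $(H_t,A_t)$. Its full state $\tilde S_t$ consists of observable quantities, including $t$ and $S_t$, and a hidden component $Z_t$. Its state value function and *posterior value function* are

$$\tilde v_t:=\mathbb E[G_t\mid\tilde S_t],\qquad u_t:=\mathbb E[\tilde v_t\mid H].$$

For every hindsight model, using $u_t$ as a baseline leaves the policy gradient unbiased (Nota et al., 2021, Theorem 4).

### 2.2. Skill and Luck

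Let $v_k$ and $q_k$ be the ordinary value functions of the MDP. Define

$$\mathrm{Adv}_k:=q_k(X_k)-v_k(S_k),\qquad \ell_k:=R_k+v_{k+1}(S_{k+1})-q_k(X_k),\qquad L_t:=\sum_{k\ge t}\ell_k .$$

Then $G_t=v_t(S_t)+\sum_{k\ge t}\mathrm{Adv}_k+L_t$. Following Pan & Schölkopf (2024), we call the last two terms *skill* and *luck*. The *residual luck* of a hindsight model is

$$D_t:=G_t-u_t-\sum_{k\ge t}\mathrm{Adv}_k .$$

**Proposition 1.** *For every hindsight model,*

$$D_t=\mathbb E\big[L_t-\mathbb E[L_t\mid \tilde S_t]\,\big|\,H\big],\qquad \mathrm{Var}(G_t-u_t)=\sum_{k\ge t}\mathbb E[\mathrm{Adv}_k^2]+\mathbb E[D_t^2].\tag{1}$$

*Proof.* See Appendix A. □

The first term in the variance does not depend on the model, so choosing a model amounts to minimizing $\mathbb E[D_t^2]$. With no hidden component, $D_t=L_t$, whose variance typically grows linearly in $T-t$.

## 3. The Shuffled Deck Model

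Fix $\lambda\ge2$. The hidden state consists of one *deck* for each state-action pair $x$. Initially, deck $x$ holds $\lceil(\lambda+3)T\rceil$ cards showing independent samples from $P_x$. Let $N^x[k,k')$ count the visits to $x$ at times $k,\dots,k'-1$. Step $k$ has two parts.

1. **Shuffle.** If $T-k\in\{1,2,4,\dots\}$ and $k\ge T/2$, compute for every $x$
$$F^x:=\frac{T-k}{k}N^x[0,k),\qquad M^x:=1+\big\lfloor F^x+\lambda\sqrt{F^x}\big\rfloor .\tag{2}$$
The top $M^x$ cards of deck $x$, called its *window*, are permuted uniformly at random.
2. **Deal.** Remove the top card of deck $X_k$ and let $Y_k$ be the outcome it shows. There is one exception: if only one card of that deck's latest window remains, leave the deck alone and make a *fresh draw* $Y_k\sim P_{X_k}$.

Each time the remaining horizon halves, the model forecasts how many cards of each deck will still be needed and shuffles slightly more than that. It uses only $P$, $T$ and $\lambda$.

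**Theorem 1.** *For every $\tau$ there are constants $\lambda$ and $C$ with the following property. For every finite MDP and every horizon, the shuffled deck model is a hindsight model, and for all $\tau$-mixing policies, all reward functions and all $t$,*

$$\mathbb E[D_t^2]\le C\min\{K,\,T-t\}.$$

*Proof.* See Appendix B. □

No lower bound on action probabilities or visit frequencies is required. By (1), $\mathrm{Var}(G_t-u_t)$ is within $CK$ of its infimum over all hindsight models, including models chosen separately for each policy, reward and timestep. The rate cannot be improved.

**Theorem 2.** *For all $K,T\ge2$ there is a one-state MDP with $K$ actions such that every hindsight model has $\mathbb E[D_0^2]\ge\min\{K,T\}/160$ for some policy and reward function.*

*Proof.* See Appendix C. □

To see why shuffling helps, we formalize the *bus example*. There is one state and the policy is uniform. The action `Walk` always has outcome $0$, the action `Bus` has a uniform outcome in $\{-1,1\}$, and the reward is the outcome. Skill is zero, so $D_0=G_0-u_0$.

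Suppose the hidden state is an unordered bag of $m=T/2+O(\sqrt T)$ bus outcomes, and ignore for a moment that it might run out. The agent expects to use a fraction $T/(2m)$ of the bag, so $\tilde v_0$ is that fraction of the bag's total. The posterior mean of the total is $G_0$. Hence $D_0=(1-T/(2m))G_0$, which has bounded variance.

The proof must address four things that this calculation omits. Bags do run out, the required size depends on an unknown policy, the cards themselves determine which decks are visited, and one model must serve every $t$.

### 3.1. Comparison to Other Models and to the State Value Function

An *independent-noise model* has $Z_0=(U_0,\dots,U_{T-1})$ with independent components, and $Y_k=f_k(X_k,U_k)$. This is the usual structural causal model of an MDP. The *unshuffled deck model* always deals the top card and never shuffles.

**Theorem 3.** *In the bus example:*

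*(a) every independent-noise model has $\mathbb E[D_0^2]=T/8$;*

*(b) the unshuffled deck model has $\mathbb E[D_0^2]=\Theta(\sqrt T)$;*

*(c) in every hindsight model, every function $b$ satisfies $\mathrm{Var}(G_0-b(\tilde S_0))\ge\frac18\ln(1+T/2)$;*

*(d) every hindsight model has $\mathbb E[D_0^2]\ge1/160$.*

*Proof.* See Appendix C. □

| Baseline | Model | Variance of $G_0$ minus baseline |
|---|---|---|
| Ordinary value function | None | $T/2$ |
| Posterior value function | Independent noise | $T/8$ |
| Posterior value function | Unshuffled decks | $\Theta(\sqrt T)$ |
| Any function of the full state | Any | $\Omega(\log T)$ |
| Posterior value function | Shuffled decks | $\Theta(1)$ |

*Table 1.* Baselines in the bus example.

Part (c) shows that the posterior average in the definition of $u_t$ is essential. No choice of model lets an agent that reads the hidden state match Theorem 1. In particular, if $H$ determines $\tilde S_0$, then $u_0=\tilde v_0$ and the residual is unbounded. A model with bounded residual must therefore leave the agent uncertain about its past even after the episode ends.

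## 4. The Shuffled Deck Policy Gradient Estimator

A bound for each timestep does not by itself control the sum over timesteps. Let $\psi_t:=\partial\ln\pi_\theta(A_t\mid S_t)/\partial\theta$, and define

$$\hat g:=\sum_t\psi_t(G_t-u_t),\qquad \hat g^\star:=\sum_t\psi_t\sum_{k\ge t}\mathrm{Adv}_k .$$

The second estimator is the ideal one from which all luck has been removed.

**Theorem 4.** *Suppose that $\pi_\theta$ is $\tau$-mixing, $|\psi_t|\le1$ and $T\ge K$. With $C$ depending only on $\tau$, every hindsight model satisfies $\mathrm{sd}(\hat g)\ge\mathrm{sd}(\hat g^\star)-C\sqrt T$, and the model of Theorem 1 satisfies*

$$\mathbb E|\hat g-\hat g^\star|^2\le C\sqrt K\,T^{3/2}.$$

*Proof.* See Appendix D. □

With the ordinary value baseline, skill and luck each typically contribute order $T^2$ to the variance of the gradient estimator. For fixed $K$, shuffled decks remove the entire contribution of luck at that order, and no hindsight model removes more.

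### 4.1. The Partially Observable Setting

Suppose that the environment is itself a finite POMDP, rewards are observed, and the policy depends on the current observation. We may apply the construction to the underlying MDP. The agent's history $H^o$ is then a function of $H$.

**Corollary 1.** *If the underlying chain is $\tau$-mixing, then $\mathrm{Var}(G_t-\mathbb E[\tilde v_t\mid H^o])\le\sum_{k\ge t}\mathbb E[\mathrm{Adv}_k^2]+CK$, where $K$ and the advantages refer to the underlying MDP.*

*Proof.* The variable on the left is $\mathbb E[G_t-u_t\mid H^o]$. Apply Jensen's inequality, (1) and Theorem 1. □

We do not claim optimality in this setting.

## 5. Computing the Posterior Value Function

Although the hidden state is large, exact posterior sampling is easy. Given $H$, compute the window sizes from (2) and draw independent uniform permutations of those sizes. These determine which card was dealt at each step. Write the observed outcomes on the dealt cards, and fill in the other cards by sampling from $P$. Running the policy from the resulting $\tilde S_t$, with new actions, shuffles and fresh draws, gives a *replay*.

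**Proposition 2.** *The return of a replay has conditional mean $u_t$ given $H$. If the policy is $\tau$-mixing, replacing $u_t$ by an average of $B$ independently generated replays adds at most $C(T-t)/B$ to $\mathbb E[D_t^2]$.*

*Proof.* See Appendix A. □

Thus $T$ replays per timestep attain the rate of Theorem 1 in polynomial time, using only a sampler for $P$ and the reward function.

## 6. Discussion and Future Work

Low stochasticity is not by itself a guide to good hindsight models. The models in Theorem 3(a) and (b) are deterministic given the initial state, and adding random shuffles to the second improves it by a factor of order $\sqrt T$. Our model fixes the approximate total of the agent's luck while concealing how that total is assigned to individual events.

Some mixing assumption is necessary. If the first action can start a lottery that determines all later rewards, every model leaves $\Omega(T^2)$ (Appendix C). The constant our proof gives is large, and its optimal dependence on $\tau$ is open, as is an extension to large state spaces.

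Our results concern exact models. An agent that knows $P$ and the exact value functions could also subtract $L_t$ directly. Theorem 1 shows that inference in one fixed model of the world nearly reproduces this task-specific correction for every task. We do not address the cost of learning $P$.

## 7. Related Work

The closest work is that of Nota et al. (2021), who introduced posterior value functions and the freedom to choose among equivalent POMDPs. They proved that the variance of the advantage estimator never increases, without quantifying how far it can decrease.

Counterfactual methods in RL generally use independent-noise models (Ng & Jordan, 2000; Buesing et al., 2019; Oberst & Sontag, 2019). Lorberbom et al. (2021) learn mechanisms for categorical variables that reduce the variance of counterfactual comparisons. Kim et al. (2026) use counterfactual returns as baselines and give conditions for variance reduction. As their number of rollouts grows, the baseline for the factual trajectory becomes the posterior value function of an independent-noise model. Theorem 3(a) shows that no choice of per-step mechanism avoids a linear residual in general. The input-dependent baselines of Mao et al. (2019) are functions of an exogenous state and fall under Theorem 3(c).

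Counterfactual and quantile credit assignment (Mesnard et al., 2021; 2023) learn hindsight statistics for a particular policy and reward. Their statistics need only be independent of the current action, so our lower bounds do not cover them. Trajectory-wise control variates (Pankov, 2018; Cheng et al., 2019) remove the noise due to later actions and are complementary to our construction.

Driving a Markov chain with stacks of presampled transitions is classical (see, e.g., Wilson, 1996), as is the use of Poisson's equation to build martingale control variates (Henderson & Glynn, 2002). To our knowledge, the adaptive shuffling scheme and the bounds above are new.

## 8. Conclusions

We constructed a single hindsight model whose residual luck is bounded independently of the horizon for all rewards, all policies with a given mixing time, and all timesteps. Its rate, $\min\{K,T\}$, is minimax optimal. Independent-noise models and baselines that read the hidden state cannot attain this rate. The same model is optimal to leading order for the full policy gradient, and its posterior can be sampled exactly.

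---

# Supplemental Material

Throughout, $C$ denotes a constant depending only on $\tau$, whose value may change between occurrences. A constant $C_p$ may also depend on $p$.

## A. Basic Properties

**Proof of Proposition 1.** For $k\ge t$, we have $\mathbb E[\mathrm{Adv}_k\mid H_k,\tilde S_t]=0$. Hence $\tilde v_t=v_t(S_t)+\mathbb E[L_t\mid\tilde S_t]$, which gives the formula for $D_t$. The variables $\mathrm{Adv}_t,\ell_t,\mathrm{Adv}_{t+1},\dots$ are martingale differences, so they are mutually orthogonal. Each $\mathrm{Adv}_k$ is a function of $H$ and is orthogonal to $\mathbb E[L_t\mid\tilde S_t]$. It is therefore orthogonal to $D_t$, which has mean zero. □

In the deck model, fix $t$ and write $Z:=Z_t$ for the decks before any shuffle at time $t$. A replay is a second run from $\tilde S_t$, conditionally independent of the real run given $(H_t,Z)$. Primes denote its variables. The *transcript* of a run up to a given moment is its history together with the permutations applied since time $t$.

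**Lemma 1.** *The shuffled deck model is a hindsight model. Given transcripts of the real run and a replay up to any two fixed moments, the cards of $Z$ dealt in neither run are independent, and those in deck $x$ have law $P_x$.*

*Proof.* A transcript determines which cards were dealt and what they show. Its probability given the decks is a product of action probabilities, fresh-draw probabilities and factors $1/M^x!$, multiplied by the indicator that the dealt cards show the recorded outcomes. Conditioning a product law on one or two transcripts therefore fixes the dealt cards and leaves the law of the others unchanged.

Applied from time $0$, this shows that $Y_t$ has law $P_{X_t}$ given $(H_t,A_t)$, and that $Z$ has a product law given $H_t$. Applied from time $t$, it gives the second claim. □

**Proof of Proposition 2.** Averaging the same product over the initial decks shows that a complete transcript from time $0$ has probability $\Pr(H=h)\prod 1/M^x!$. Thus the permutations are independent and uniform given $H$. By Lemma 1, the procedure in Section 5 samples the exact posterior, and $\mathbb E[G_t'\mid H]=u_t$. The added variance is

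$$\frac1B\mathbb E[\mathrm{Var}(G'_t\mid H)]\le\frac1B\mathbb E[\mathrm{Var}(G_t\mid H_t)]\le \frac{C(T-t)}B,$$

because $\mathrm{Adv}_k$ and $\ell_k$ are bounded by $C$ (Section B.1). □

## B. Proof of Theorem 1

Sections B.1 and B.2 collect estimates on visit counts and windows. Section B.3 reduces the theorem to two bounds, which are proved in Sections B.4 and B.5.

### B.1. Visit Counts

For $x=(s,a)$, let $\mu_x:=d(s)\pi(a\mid s)$. After $k$ steps, the total variation distance to stationarity is at most $2^{-\lfloor k/\tau\rfloor}$ (Levin & Peres, 2017, Section 4.5). Letting the chain run indefinitely, define

$$h_x(s):=\sum_{k\ge0}\big(\Pr(X_k=x\mid S_0=s)-\mu_x\big),\qquad h:=\sum_x\mathbb E_{P_x}[r(x,Y)]\,h_x .$$

Then $\sum_x|h_x(s)|\le4\tau$. Define the bounded, centered functions

$$\xi(x,y):=r(x,y)+h(y^+)-\mathbb E_{P_x}[r(x,Y)+h(Y^+)],$$

$$\eta_x(x',y):=h_x(y^+)-\mathbb E_{P_{x'}}[h_x(Y^+)],$$

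and let $\sigma^2_{xx'}:=\mathbb E_{P_{x'}}[\eta_x(x',Y)^2]$. For a card $c$ of deck $x'$ showing $y$, we write $\xi(c):=\xi(x',y)$ and $\eta_x(c):=\eta_x(x',y)$.

Up to an additive constant, $v_{k+1}$ is within $C2^{-(T-k)/\tau}$ of $h$. Hence $\mathrm{Adv}_k$ and $\ell_k$ are bounded by $C$, and

$$\sum_k|\ell_k-\xi(X_k,Y_k)|\le C.\tag{3}$$

By (1), $\mathbb E[D_t^2]\le\mathbb E[L_t^2]\le C(T-t)$. It remains to prove the bound $CK$.

Define $\alpha_x$ by

$$\mathbf 1\{X_k=x\}-\mu_x=h_x(S_k)-h_x(S_{k+1})+\alpha_x(X_k)+\eta_x(X_k,Y_k).\tag{4}$$

The definition of $h_x$ gives $\mathbb E[\alpha_x(X_k)\mid S_k]=0$. Let

$$\omega^x[k,k']:=\max_{k\le u\le k'}\big|N^x[k,u)-\mu_x(u-k)\big|.$$

**Lemma 2.** *There is $C_0\ge1$, depending only on $\tau$, such that*

$$\mathbb E\Big[\exp\Big(\frac{\omega^x[k,k']}{C_0\sqrt{1+\mu_x(k'-k)}}\Big)\,\Big|\,H_k\Big]\le2 .$$

*Moreover, $\sum_x\sigma^2_{xx'}\le C$ and $\sum_{x'}\mu_{x'}\sigma^2_{xx'}\le C\mu_x$.*

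*Proof.* Put $f_u:=\mathbf 1\{X_u=x\}-\mu_x$. From any starting state, mixing gives $|\mathbb E[\sum_{u<u'<m}f_{u'}\mid H_{u+1}]|\le C$ and $\sum_{u<m}\mathbb E|f_u|\le2\mu_xm+C$. Expanding the square yields

$$\mathbb E\Big(\sum_{u<m}f_u\Big)^2\le C(1+\mu_xm).$$

By (4), these sums are within $C$ of a martingale. Doob's inequality then gives a level $a=C\sqrt{1+\mu_xm}$ that $\omega^x[0,m]$ exceeds with probability at most $1/2$, from any start. Restarting at each exceedance gives $\Pr(\omega^x[0,m]>i(a+1))\le2^{-i}$, which proves the first claim.

In stationarity, the martingale has variance at least $m\sum_{x'}\mu_{x'}\sigma^2_{xx'}$ and at most $C(1+\mu_xm)$. Letting $m\to\infty$ proves the last claim. The remaining claim follows from $\sum_x|h_x|\le4\tau$. □

We now fix $\lambda:=5000\,C_0$.

### B.2. Windows and Urns

Let $n:=T-t$, and let $k_1<\dots<k_J=T-1$ be the shuffle times at or after $t$. *Epoch $j$* is $[k_j,k_{j+1})$, with $k_{J+1}:=T$. Then $T-k_j=2^{1-j}(T-k_1)$ and $n/4\le T-k_1\le n$. Define

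$$\nu^x:=1+\mu_xn,\qquad \nu_j^x:=\mu_x(T-k_j).$$

In this subsection we fix a deck and omit $x$. Note that $\nu_j\le2^{1-j}\nu$ and $1+\nu_j\ge2^{-j-1}\nu$.

Let $F_j$ and $M_j$ be the values of (2) at time $k_j$, and let $\kappa:=\omega[0,T]/\sqrt{1+\mu T}$. Lemma 2 gives $\|\kappa\|_p\le C_p$. Since $k_j\ge T/2$,

$$|F_j-\nu_j|\le\frac{2(T-k_j)}{T}\,\omega[0,T]\le4\kappa2^{-j}\sqrt\nu .\tag{5}$$

Using $|\sqrt{F_j}-\sqrt{\nu_j}|\le1+|F_j-\nu_j|$, we obtain

$$M_j=\nu_j+\lambda\sqrt{\nu_j}+\varepsilon_j,\qquad|\varepsilon_j|\le2\lambda\big(1+4\kappa2^{-j}\sqrt\nu\big).\tag{6}$$

In particular, $\|M_j-\nu_j\|_p\le C_p\sqrt{1+\nu_j}$.

Call epoch $j$ *regular* if $\nu_j\ge100$ and both $|M_j-\nu_j|$ and $|N[k_j,k_{j+1})-\nu_j/2|$ are at most $\nu_j/100$. A regular epoch has no fresh draws. By Lemma 2 and Markov's inequality,

$$\Pr(\text{epoch }j\text{ is not regular})\le C_p(1+\nu_j)^{-p}\quad\text{for all }p.\tag{7}$$

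Label the cards of $Z$ by $1,2,\dots$ from the top. A card is *touched* once it has been dealt or included in a window, counting from time $t$. Let $W_j$ be $M_j$ plus the number of cards dealt during $[t,k_j)$. Throughout epoch $j$, the touched cards are exactly those with labels at most $\max_{i\le j}W_i$.

From shuffle $1$ onward, call the set of touched but undealt cards the *urn*. It occupies the top of the deck, and it is never empty because the last card of a window is not dealt. Let $m_j^-$ (for $j\ge2$) and $m_j^+$ be its sizes just before and after shuffle $j$, and let $m_{\rm end}$ be its final size.

A shuffle $j\ge2$ is a *record* if $W_j>\max_{i<j}W_i$. A record enlarges the urn, and any other shuffle leaves the urn unchanged as a set. Finally, let $\phi$ be the number of fresh draws for this deck in the whole episode.

**Lemma 3.**

*(a) $\|\phi\|_8\le C$.*

*(b) $\big\|\max_j|W_j-\mu n|\big\|_8\le C\sqrt\nu$. At any fixed moment after shuffle $1$, at time $k$, the urn size $m$ satisfies $\|m-\mu(T-k)\|_8\le C\sqrt\nu$.*

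*(c) $\|1/m_j^\pm\|_4\le C2^j/\nu$.*

*(d) $\Pr(j\text{ is a record})\le C2^{-20j}$.*

*(e) $\|1/m_{\rm end}\|_2\le C/\sqrt\nu$.*

*Proof.* (a) Use the epochs corresponding to $t=0$. By (7), Lemma 2 and Hölder's inequality, an epoch with $\nu_j\ge1$ contributes at most $C/\nu_j$ to the norm. These bounds form a geometric series. By Lemma 2, the total number of visits in the remaining epochs has bounded norm.

(b) The number of cards dealt in $[t,k)$ is within $\phi+\omega[t,T]$ of $\mu(k-t)$. Combine this with (6).

(c) Urn sizes are at least $1$. Also, $m_j^+\ge0.99\nu_j$ if epoch $j$ is regular, and $m_j^-\ge0.48\nu_{j-1}$ if epoch $j-1$ is regular. Apply (7).

(d) Let $j_*$ be the number of epochs with $\nu_j\ge6400$. Since $\nu_J\le 1$, we have $j_*<J$ and $2^{j_*}\ge\nu/C$. Call $i$ *safe* if $\omega[k_i,T]\le\lambda\sqrt{\nu_i}/10$.

Fix $1\le j\le j_*$. Put $\zeta_u:=\omega[k_u,k_{u+1}]/\sqrt{\nu_u}$ for $u<j$, and $\zeta_j:=\omega[k_j,T]/\sqrt{\nu_j}$. For $i\le j$,

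$$\omega[k_i,T]\le\sqrt{\nu_i}\sum_{u=i}^j2^{-(u-i)/2}\zeta_u .$$

Let $b\ge j/2$ be the number of integers in $[j/2,j]$. If none of them is safe, dividing by $\sqrt{\nu_i}$ and summing over $i$ gives $\sum_{j/2\le u\le j}\zeta_u\ge b\lambda/40$. Lemma 2 gives $\mathbb E[e^{\zeta_u/(2C_0)}\mid H_{k_u}]\le2$. This event therefore has probability at most $(2e^{-\lambda/(80C_0)})^b\le2^{-40j}$.

Let $\mathcal E_j$ be the event that some $i\in[j/2,j]$ is safe and $\kappa\le2^{j/4}/1000$. Set $\mathcal E_0:=\emptyset$. Then $\Pr(\mathcal E_j^c)\le C2^{-40j}$ for $0\le j\le j_*$.

On $\mathcal E_j$, take such a safe $i$. Since $\sqrt\nu\le2^{1+i/2}\sqrt{\nu_i}$ and $\sqrt{\nu_i}\ge80$, (6) gives $|\varepsilon_{i'}|\le\lambda\sqrt{\nu_i}/20$ for all $i'\ge i$. Consequently, for $i'>i$,

$$W_{i'}-W_i\le N[k_i,k_{i'})+M_{i'}-M_i\le\lambda\sqrt{\nu_i}\Big(\tfrac1{10}+2^{-1/2}-1+\tfrac1{10}\Big)<0 .$$

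Thus no record occurs after $j$. This proves (d) for indices up to $j_*+1$, and it bounds the probability of a record at any later index $j$ by $C\nu^{-40}$.

A record at $j$ also requires $M_j\ge2$, and hence $F_j\ge(2\lambda)^{-2}$. By (5), $F_j\le(2+4\kappa)2^{-j}\nu$, so this has probability at most $C(2^{-j}\nu)^{40}$. The geometric mean of the two bounds proves (d).

(e) On $\mathcal E_j$, with $i$ as above, $m_{\rm end}\ge M_i-N[k_i,T)\ge0.85\lambda\sqrt{\nu_i}\ge\sqrt{\nu_j}$. Splitting according to the first $j$ for which $\mathcal E_j$ holds,

$$\mathbb E[m_{\rm end}^{-2}]\le\sum_{j=1}^{j_*}\frac{\Pr(\mathcal E_{j-1}^c)}{\nu_j}+\Pr(\mathcal E_{j_*}^c)\le\frac C\nu .\qquad\square$$

### B.3. Reduction to Two Estimates

Let $\Sigma$ be the sum of $\xi$ over all cards ever touched, in all decks. Let $\Lambda$ be its sum over the final urns. Then

$$L_t=\Sigma-\Lambda+\Gamma,$$

where $\Gamma$ consists of the error in (3) and the sum of $\xi$ over fresh draws. The latter is a martingale with bounded increments, so Lemma 3(a) gives $\|\Gamma\|_2^2\le CK$.

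By (1), $D_t=\mathbb E[L_t-L_t'\mid H]$. Lemma 1 gives $\mathbb E[\Lambda\mid H]=0$. Also, $\mathbb E[\Lambda'\mid H]=\mathbb E\big[\mathbb E[\Lambda\mid H_t,Z]\mid H\big]$. Therefore

$$\|D_t\|_2\le\big\|\mathbb E[\Lambda\mid H_t,Z]\big\|_2+\big\|\mathbb E[\Sigma-\Sigma'\mid H]\big\|_2+C\sqrt K .\tag{8}$$

### B.4. The Decks Do Not Predict the Leftover Cards

**Lemma 4.** $\|\mathbb E[\Lambda\mid H_t,Z]\|_2\le C\sqrt K$.

*Proof.* Consider a moment at time $k$, after shuffle $1$. Let $m^x$ be the size of urn $x$, let $\bar\xi^x$ be the average of $\xi$ over that urn, and let $\phi^x(k)$ count the fresh draws for $x$ before time $k$. Define

$$g^x:=m^x-\phi^x(k)-\mu_x(T-k)-h_x(S_k),\qquad B^x:=\sum_{c\text{ in any urn}}\eta_x(c),$$

$$\Omega:=\sum_x\Big(B^x\bar\xi^x-\mathbb E_{P_x}[\xi(x,Y)\eta_x(x,Y)]\Big),\qquad\Phi:=\sum_xg^x\bar\xi^x-\Omega .$$

Up to a constant, $\Phi=\sum_x(g^x-B^x)\bar\xi^x$.

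*Step 1: $\Phi$ is a martingale between shuffles, even given the decks.* Condition on $Z$, the history so far, and the labels dealt so far. The urns are then in independent uniformly random orders. Indeed, this holds after shuffle $1$, and it is preserved by revealing and removing a top card, by shuffling part of an urn, and by a record.

By (4), one action and outcome change $g^x$ by $-\alpha_x(X_k)-\eta_x(X_k,Y_k)$. Condition also on $A_k$. There are two cases.

- If a card is dealt, $B^x$ changes by $-\eta_x(X_k,Y_k)$. So $g^x-B^x$ changes by the known amount $-\alpha_x(X_k)$. The card is uniform in an urn of size at least two, so every urn average is unchanged in expectation.
- If the draw is fresh, $B^x$ and $\bar\xi^x$ are unchanged, and $\eta_x(X_k,Y_k)$ has mean zero.

In both cases, the expected change in $\Phi$ is $-\sum_x\alpha_x(X_k)\bar\xi^x$, which averages to zero over $A_k$.

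At the end of the episode, $\Lambda=\Phi_{\rm end}+\sum_x(\phi^x+h_x(S_T))\bar\xi^x_{\rm end}+\Omega_{\rm end}$. Write $\Phi_j^\pm$ for the values around shuffle $j$. It follows that, given $(H_t,Z)$, $\Lambda$ has the same conditional mean as

$$\Phi_1^++\sum_{j\ge2}(\Phi_j^+-\Phi_j^-)+\sum_x\big(\phi^x+h_x(S_T)\big)\bar\xi^x_{\rm end}+\Omega_{\rm end}.\tag{9}$$

It suffices to bound the $L^2$ norm of (9).

*Step 2: two variance bounds.* For each term of (9), we now condition on the transcript at the relevant moment, and no longer on $Z$. The urns are then known sets of independent cards, by Lemma 1. For coefficients determined by the transcript,

$$\mathrm{Var}\Big(\sum_xw_x\bar\xi^x\Big)\le C\sum_x\frac{w_x^2}{m^x},\qquad 
\mathrm{Var}\Big(\sum_{c,c'}w_{cc'}\,\xi(c)\,\eta_{x(c)}(c')\Big)\le C\sum_{c,c'}w_{cc'}^2\,\sigma^2_{x(c)x(c')},\tag{10}$$

where $x(c)$ is the deck of $c$. The second bound holds because the term $(c,c')$ is uncorrelated with every other term except $(c',c)$.

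The variable $\Omega$ has conditional mean zero and corresponds to $w_{cc'}=1/m^{x(c)}$. Its conditional variance is thus at most $C\sum_{x,x'}\sigma^2_{xx'}m^{x'}/m^x$. Since $\nu^{x'}/\nu^x\le1+\mu_{x'}n/\nu^x$, Lemma 2 gives

$$\sum_{x,x'}\sigma^2_{xx'}\big(1+\nu^{x'}/\nu^x\big)\le CK.\tag{11}$$

*Step 3: the terms of (9).* Lemma 3(a,b) gives $\|g^x\|_8\le C\sqrt{\nu^x}$ and $\|m^x\|_8\le C\nu^x$ at each moment, as well as $\|m^x_{\rm end}\|_8\le C\sqrt{\nu^x}$.

By (10), (11) and Lemma 3(c), $\|\Phi_1^+\|_2^2\le CK$. By (10) and Lemma 3(a), the third term of (9) has squared norm at most $CK$. By Lemma 3(e) and (11),

$$\|\Omega_{\rm end}\|_2^2\le C\sum_{x,x'}\sigma^2_{xx'}\sqrt{\nu^{x'}/\nu^x}\le CK .$$

At shuffle $j\ge2$, only coefficients involving a deck with a record change. Let $\rho_j^x$ be the indicator of a record in deck $x$. Since $m_j^{x,+}\ge m_j^{x,-}$, (10) gives

$$\|\Phi_j^+-\Phi_j^-\|_2^2\le C\sum_x\mathbb E\Big[\rho^x_j\,\frac{(g_j^{x,+})^2+(g_j^{x,-})^2}{m_j^{x,-}}\Big]+C\sum_{x,x'}\sigma^2_{xx'}\,\mathbb E\Big[(\rho_j^x+\rho_j^{x'})\frac{m_j^{x',+}}{m_j^{x,-}}\Big].$$

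By Hölder's inequality with exponents $(2,4,4)$, Lemma 3(c,d) and (11), this is at most $CK2^{-9j}$. Summing the norms over $j$ completes the proof. □

### B.5. The History Does Not Predict the Unshared Cards

**Lemma 5.** $\|\mathbb E[\Sigma-\Sigma'\mid H]\|_2\le C\sqrt K$.

*Proof.* Set $e(c):=0$ if the real run deals card $c$ before $k_1$, $e(c):=i$ if it first touches $c$ at shuffle $i$, and $e(c):=\infty$ if it never touches $c$. Define $e'(c)$ likewise for the replay.

*Step 1: decomposition.* The probability, given $(H_t,Z)$, that the replay touches $c$ does not depend on what $c$ shows. If $e(c)=\infty$, then given the real transcript, $\xi(c)$ is centered and independent of the other cards. Cards touched only by the replay therefore contribute zero to $\mathbb E[\Sigma-\Sigma'\mid H]$.

It remains to consider cards touched only by the real run. For $i\ge1$ and $j\ge2$, let

$$I_{i1}:=\{c:e(c)=i,\ e'(c)>1\},\qquad I_{ij}:=\{c:e(c)=i,\ e'(c)=j\}.$$

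Then

$$\mathbf 1\{e<\infty,e'=\infty\}=\mathbf 1\{e=0,e'=\infty\}+\sum_{i\ge1}\mathbf 1_{I_{i1}}-\sum_{i\ge1}\sum_{j\ge2}\mathbf 1_{I_{ij}}.\tag{12}$$

For the first term, condition on the replay's complete transcript. By Lemma 1, as the real run deals cards with $e=0$ and $e'=\infty$, their values of $\xi$ form martingale differences. In any one deck, the number of these cards is at most

$$(W_1-M_1-W_1')_+\le(\Theta-\nu_1)_+\le1+\frac{\Theta^2}{1+\nu_1},\qquad\text{where }\Theta:=|W_1-W_1'|+|M_1-\nu_1|.$$

By Lemma 3(b) and (6), this has expectation at most $C$. The first term of (12) thus contributes norm at most $C\sqrt K$.

*Step 2: averaging over indistinguishable cards.* Fix $i,j\ge1$. Let $\mathcal G$ consist of the real transcript just before shuffle $i$ and the replay's transcript just before shuffle $j$. Let $I^x$ be the part of $I_{ij}$ in deck $x$. Let $Q^x$ be the set of cards in the real run's $i$th window of deck $x$ that the replay has not dealt before $k_j$. Both sets are determined by $\mathcal G$, and $I^x\subseteq Q^x$.

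Given $\mathcal G$, the cards in the sets $Q^x$ are independent with their original laws, by Lemma 1. Exchanging the values of two cards in $Q^x$ does not affect the law of the remaining real history, because the real run is about to shuffle them together. Hence $\mathbb E[\xi(c)\mid\mathcal G,H]$ is the same for all $c\in Q^x$.

Inside the conditional expectation, we may therefore replace the sum over $I^x$ by $|I^x|/|Q^x|$ times the sum over $Q^x$. With the convention $0/0=0$, independence gives

$$\Big\|\mathbb E\Big[\sum_{c\in I_{ij}}\xi(c)\,\Big|\,H\Big]\Big\|_2^2\le C\sum_x\mathbb E\,\frac{|I^x|^2}{|Q^x|}.\tag{13}$$

*Step 3: $Q^x$ is large.* Fix a deck and omit $x$. We claim that

$$\Pr\big(|Q|<8^{-i-j}\nu_1\big)\le C\big(8^{i+j}/\nu\big)^2.\tag{14}$$

By (7) and Lemma 3(b), outside an event of this probability, the first $i$ real epochs and the first $j$ replay epochs are regular, and $|W_1-W_1'|\le\nu_1/2$. The first windows of the two runs are intervals of labels, and they then share at least $\nu_1/8$ cards. Mark the shared cards.

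Suppose that epochs $u$ and $u+1$ of a run are regular. Any card that shuffle $u$ places at a position in $(0.6\nu_u,0.9\nu_u]$ is not dealt in epoch $u$ and belongs to window $u+1$. These positions make up at least a quarter of window $u$. If that window contains $b$ marked cards, Hoeffding's (1963) inequality for sampling without replacement shows that fewer than $b/8$ of them land in these positions with probability at most $e^{-b/32}\le Cb^{-2}$.

Apply this to the replay's shuffles $1,\dots,j-1$, and then to the real shuffles $1,\dots,i-1$. After each shuffle, keep marks only on the cards that land in the indicated positions. Each application is valid because a run's next permutation is uniform given $Z$, that run's past, and the entire other run.

The failure probabilities are bounded by a geometric series whose sum is at most the right side of (14). If no failure occurs, at least $8^{-i-j}\nu_1$ marked cards remain, and all belong to $Q$. This proves (14).

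*Step 4: summation.* We have $|I|\le(\max_uW_u-W_1')_+$, so $\big\||I|\big\|_4\le C\sqrt\nu$. If $I$ is nonempty, then $i$ is a record of the real run unless $i=1$, and $j$ is a record of the replay unless $j=1$. Lemma 3(d) gives $\Pr(I\ne\emptyset)\le C2^{-10(i+j)}$.

Outside the event in (14), a nonempty $Q$ has size at least $8^{-i-j}\nu/C$. On that event, we use $|I|^2/|Q|\le|I|$. Hölder's inequality yields

$$\mathbb E\frac{|I|^2}{|Q|}\le C\Pr(I\neq\emptyset)^{1/2}\Big(\frac{8^{i+j}}{\nu}\big\||I|\big\|_4^2+\Big(\frac{8^{i+j}}\nu\Big)^{1/2}\big\||I|\big\|_4\Big)\le C4^{-i-j}.$$

By (13), the set $I_{ij}$ contributes norm at most $C\sqrt K\,2^{-i-j}$. Summing over $i$ and $j$ proves the lemma. □

Substituting Lemmas 4 and 5 into (8) gives $\mathbb E[D_t^2]\le CK$, which proves Theorem 1. □

## C. Lower Bounds

Suppose that the action sequence $\mathbf A$ is independent of $\tilde S_0$. For a function $L$ of the history, write $\mathcal UL:=\mathbb E\big[\mathbb E[L\mid\tilde S_0]\mid H\big]$. Since $\mathbf A$ is part of $H$, Jensen's inequality gives

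$$\mathbb E[(\mathcal UL)^2\mid\mathbf A]\le\mathbb E\big[\mathbb E[L\mid\tilde S_0]^2\,\big|\,\mathbf A\big]\le\|L\|_2^2 .$$

The triangle inequality, applied conditionally on $\mathbf A$, then gives

$$\mathbb E(L-\mathcal UL)^2\ge\mathbb E\Big(\mathbb E[L^2\mid\mathbf A]^{1/2}-\|L\|_2\Big)_+^2 .\tag{15}$$

**Proof of Theorem 2.** Give every action a uniform outcome in $\{-1,1\}$. Let the policy be uniform on $K':=\min\{K,T\}$ actions. For each of them, let $N_a$ be the number of times it is played and $L^a$ the sum of its outcomes. Then $\mathbb E[(L^a)^2\mid\mathbf A]=N_a$ and $\|L^a\|_2^2=\beta:=T/K'\ge1$.

The binomial variable $N_a$ has variance $s^2\ge\beta/2$ and fourth central moment at most $3s^4+s^2\le5s^4$. Hölder's inequality gives $\mathbb E|N_a-\beta|\ge s/\sqrt5$, so $(\mathbb E(N_a-\beta)_+)^2\ge\beta/40$. By (15) and the Cauchy–Schwarz inequality,

$$\mathbb E(L^a-\mathcal UL^a)^2\ge\frac{(\mathbb E(N_a-\beta)_+)^2}{\mathbb E(\sqrt{N_a}+\sqrt\beta)^2}\ge\frac{\beta/40}{4\beta}=\frac1{160}.\tag{16}$$

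For the reward $r(a,y)=\epsilon_ay$ with signs $\epsilon_a$, we have $D_0=\sum_a\epsilon_a(L^a-\mathcal UL^a)$. The average of $\mathbb E[D_0^2]$ over independent uniform signs is at least $K'/160$, so some choice of signs attains this bound. □

**Proof of Theorem 3.** (a) Here $\tilde v_0=\frac12\sum_kf_k(\texttt{Bus},U_k)$. Riding reveals the corresponding summand, and walking reveals nothing. Thus $u_0=G_0/2$ and $\mathbb E[D_0^2]=T/8$.

(b) Let $N$ be the number of rides, and let $z_i$ be the $i$th bus card. Then $\tilde v_0=\sum_i\Pr(N\ge i)z_i$ and $D_0=\sum_{i\le N}\Pr(N<i)z_i$. Hence

$$\mathbb E[D_0^2]=\sum_i\Pr(N\ge i)\Pr(N<i)^2 .$$

This is $\Omega(\sqrt T)$ by the central limit theorem. It is at most $\frac12\mathbb E|N-N'|=O(\sqrt T)$, where $N'$ is an independent copy of $N$.

(c) Let $s_n^2$ be the maximum of $\mathbb E[\tilde v_{T-n}^2\mid H_{T-n}]$ over partial histories. Then $s_0=0$ and $s_n^2\le n/2$. For $k=T-n-1$,

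$$\tilde v_k=\tfrac12\sum_a\mathbb E[R_k+\tilde v_{k+1}\mid\tilde S_k,H_k,A_k=a].$$

The action $A_k$ is independent of $\tilde S_k$ given $H_k$, and $\mathbb E[\tilde v_{k+1}\mid H_{k+1}]=0$. By Jensen's inequality, the two conditional expectations in the sum have $L^2$ norms, given $H_k$, at most $s_n$ and $\sqrt{1+s_n^2}$. Therefore

$$s_{n+1}^2\le\tfrac14\Big(s_n+\sqrt{1+s_n^2}\Big)^2=s_n^2+\tfrac12-\tfrac14\Big(\sqrt{1+s_n^2}-s_n\Big)^2\le s_n^2+\tfrac12-\frac1{8(n+2)}.$$

Summing over $n$ gives $\mathrm{Var}(G_0-\tilde v_0)\ge T/2-s_T^2\ge\frac18\ln(1+T/2)$. The conditional mean $\tilde v_0$ minimizes this variance among functions of $\tilde S_0$.

(d) Apply the calculation in (16) to $L=G_0$, with $\beta=T/2$. □

**Necessity of mixing.** Let the policy be uniform on two actions, and let the first reward be zero. At time $0$, one action leads to an absorbing state that pays $0$. The other leads, with equal probability, to an absorbing state that pays $+1$ or $-1$ per step. Skill is zero, and (15) gives $\mathbb E[D_0^2]\ge\frac12(1-2^{-1/2})^2(T-1)^2$ in every hindsight model.

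## D. Proof of Theorem 4

Put $\Psi_k:=\sum_{t<k}\psi_t$ and $\bar L_t:=\mathbb E[L_t\mid\tilde S_t]$. Note that $\hat g-\hat g^\star=\sum_t\psi_tD_t$.

*Lower bound.* Write $\hat g^\star=\mathcal N+\sum_k\psi_k\mathrm{Adv}_k$, where $\mathcal N:=\sum_k\Psi_k\mathrm{Adv}_k$. Each $\psi_k\mathrm{Adv}_k$ is a bounded function of $X_k$, so by mixing their sum has variance at most $CT$. For all $t$ and $k$, we claim that

$$\mathbb E[\psi_t^\top\Psi_k\,\mathrm{Adv}_k\,D_t]=\mathbb E[\psi_t^\top\Psi_k\,\mathrm{Adv}_k\,(L_t-\bar L_t)]=0 .$$

The first equality follows from (1). For $k\le t$, the second follows from $\mathbb E[L_t-\bar L_t\mid H_t,A_t]=0$. For $k>t$, the terms containing $\bar L_t$ or $\ell_u$ with $u<k$ vanish because $\mathbb E[\mathrm{Adv}_k\mid H_k,\tilde S_t]=0$. The remaining terms vanish because $\mathbb E[\ell_u\mid H_u,A_u]=0$.

Thus $\hat g-\hat g^\star$ is uncorrelated with $\mathcal N$, and

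$$\mathrm{sd}(\hat g)\ge\mathrm{sd}(\mathcal N)-C\sqrt T\ge\mathrm{sd}(\hat g^\star)-C\sqrt T .$$

*Upper bound.* We use Burkholder's (1973) inequality: for a martingale started at zero, the $L^4$ norms of its final value, its maximum and its square function agree up to absolute constants. This also holds in Euclidean space, with constants independent of the dimension.

Let $\mathcal M_t:=\mathbb E[L_0\mid H_t,\tilde S_0,\dots,\tilde S_t]$ and $\Delta_k:=\mathcal M_{k+1}-\mathcal M_k$. Since $L_t-\bar L_t=\mathcal M_T-\mathcal M_t$, (1) gives

$$\hat g-\hat g^\star=\mathbb E\Big[\sum_k(\Psi_k+\psi_k)\Delta_k\,\Big|\,H\Big].$$

The terms $\Psi_k\Delta_k$ are orthogonal, and $|\sum_k\psi_k\Delta_k|^2\le T\sum_k\Delta_k^2$. Applying the Cauchy–Schwarz inequality, and then Burkholder's inequality to $\Psi$ and $\mathcal M$,

$$\mathbb E|\hat g-\hat g^\star|^2\le2\,\mathbb E\Big[\big(\max_k|\Psi_k|^2+T\big)\sum_k\Delta_k^2\Big]\le CT\,\|L_0-\mathcal M_0\|_4^2 .\tag{17}$$

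Use the notation of Appendix B with $t=0$. Let $\Sigma^\circ$ be the sum of $\xi$ over the top $\lfloor\mu_xT\rfloor$ cards of each initial deck $x$. This is a function of $\tilde S_0$, so $\|L_0-\mathcal M_0\|_4\le2\|L_0-\Sigma^\circ\|_4$.

Up to the bounded error in (3), $L_0-\Sigma^\circ$ is a difference of two sums of $\xi$. The first runs over fresh draws and dealt cards with labels above $\mu_xT$, and it is a martingale. The second runs over undealt cards with labels at most $\mu_xT$, which are independent and centered given the transcript.

Deck $x$ contributes at most $\phi^x+m^x_{\rm end}+|\max_jW_j^x-\mu_xT|+1$ terms to the two sums. By Lemma 3, this count has $L^2$ norm at most $C\sqrt{\nu^x}$. Burkholder's inequality gives

$$\|L_0-\Sigma^\circ\|_4^2\le C\sum_x\sqrt{1+\mu_xT}\le C\sqrt{K(K+T)}\le C\sqrt{KT}.$$

Substituting into (17) completes the proof. □
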